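\documentclass[reqno]{amsart}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ia}{_{i\to a}}
\newcommand{\ja}{_{j\to a}}
\newcommand{\ai}{_{a\to i}}
\newcommand{\bi}{_{b\to i}}
\newcommand{\ca}{_{\cdot\to a}}
\newcommand{\ti}{^{(t)}}
\newcommand{\tti}{^{(t+1)}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\eDT}{\varepsilon_{\mathrm{DT}}}
\newcommand{\eBP}{\varepsilon_{\mathrm{BP}}}
\def\a{\alpha}\def\b{\beta}\def\d{\delta}\def\e{\varepsilon}
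\def\l{\lambda}\def\s{\sigma}\def\t{\tau}

\title[The recovery threshold of belief propagation]
{The recovery threshold of belief propagation for the $\ell_1$ minimisation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the belief propagation (BP) equations associated with the minimisation of $\|x\|_1$ under the constraint $Ax=y$. Here $A$ is an $m\times N$ Gaussian matrix, $m/N\to\d$, and $y$ is generated by a signal with about $\e N$ non-zero entries. We prove that at vanishing temperature BP follows the parameter-free approximate message passing equations of Donoho, Maleki and Montanari, and we use them to study when BP recovers the signal.

For $\d\geq3/4$ it does so exactly up to the Donoho--Tanner threshold. For small $\d$ it does not. Its threshold is $\e=\exp(-(K+o(1))/(2\d))$, with an explicit constant $K\approx0.879$, whereas the threshold of $\ell_1$ minimisation is of order $\d/\log(1/\d)$.
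\end{abstract}

\maketitle

\section{Introduction}

This paper asks whether belief propagation (BP) solves the $\ell_1$ minimisation problem of compressed sensing.

The question goes back to the origin of approximate message passing (AMP). Donoho, Maleki and Montanari \cite{DMM1} found that AMP with an optimally tuned soft threshold recovers sparse signals in the same region as $\ell_1$ minimisation, that is up to the Donoho--Tanner threshold \cite{DT}. The state evolution behind this finding was proved in \cite{BM}. In \cite{DMM2} the algorithm was obtained heuristically as the zero temperature limit of BP. In that derivation nothing is tuned: the threshold is the rescaled variance of the messages and has its own recursion. The resulting algorithm is called AMP.0 in \cite{DMM3}. Two points are left open in \cite[Section III.E]{DMM2}. One is to prove that AMP tracks BP for more than one step. The other is the expectation that, for large systems, letting BP choose the threshold is equivalent to optimising it.

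There are several rigorous results on the first point. Iterations of scalar messages with polynomial non-linearities are compared with AMP in \cite{BLM} and \cite{JP}, and the cavity iteration of the Sherrington--Kirkpatrick model is treated in \cite{CT}. Our starting point is the paper of Genovese and Piana \cite{GP}. They study the exact BP equations for $\ell_p$ minimisation, whose messages are densities on $\R$. For $p=2$ they address both the passage to AMP and the convergence to the minimiser, and they single out $p=1$ as the case relevant to compressed sensing. We pursue both goals for $p=1$, by different methods. Our AMP equations contain the usual memory term, which does not appear in \cite[Theorem 1.1]{GP}, and we use no result from that paper.

The second point is our main subject, and we know of no earlier result on it. The convergence analyses of \cite{DMM1}, \cite{BLM} and \cite{MMB} concern other threshold policies, in which the threshold is a function of the current error. The divergence of AMP studied in \cite{CKZ} and \cite{RSFS} is caused by matrices which are not centred or not i.i.d. We show that BP itself is unstable under strong undersampling, although the matrix is Gaussian, the problem is convex and the state evolution is exact. As far as recovery is concerned, the expectation of \cite{DMM2} is thus true for mild undersampling and false for strong undersampling.

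\subsection{Set up}
Let $A\in\R^{m\times N}$ have i.i.d. $\mathcal N(0,1/m)$ entries, with $m/N\to\d\in(0,1)$. A \emph{signal law} is the law of a real random variable $X$ with $\EE X^2<\infty$ and \emph{sparsity} $\e:=\PP(X\neq0)\in(0,1)$. The entries of $x^\circ\in\R^N$ are the first $N$ terms of a sequence of i.i.d. copies of $X$, independent of $A$, and $y=Ax^\circ$. We consider the problem
\begin{equation}\label{eq:l1}
\text{minimise }\|x\|_1\text{ subject to }Ax=y .
\end{equation}
Let $\eta(s;\t):=\operatorname{sign}(s)(|s|-\t)_+$, and let $Z$ be standard Gaussian and independent of $X$. For $\a>0$ and $\e\in[0,1)$ we set
\begin{equation}\label{eq:DR}
\begin{aligned}
D_\e(\a)&:=\e+(1-\e)\PP(|Z|>\a),\\
R_\e(\a)&:=\e(1+\a^2)+(1-\e)\EE\,\eta(Z;\a)^2 .
\end{aligned}
\end{equation}
The Donoho--Tanner threshold $\eDT(\d)$ is the solution $\e$ of $\min_\a R_\e(\a)=\d$. With probability tending to one, $x^\circ$ is the unique solution of \eqref{eq:l1} if $\e<\eDT(\d)$, and it is not if $\e>\eDT(\d)$ \cite{DT}, \cite{BLM}. As $\d\to0$ one has $\eDT(\d)\sim\d/(2\log(1/\d))$.

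The BP equations for the measure with weight $e^{-\b\|x\|_1}$ on $\{Ax=y\}$ are
\begin{equation}\label{eq:BP}
\hat\nu\ti\ai(s)\propto p\ti\ai(y_a-A_{ai}s),\qquad
\nu\tti\ia(s)\propto e^{-\b|s|}\prod_{b\neq a}\hat\nu\ti\bi(s).
\end{equation}
Here $p\ti\ai$ is the density of $\sum_{j\neq i}A_{aj}\zeta_j$, where the $\zeta_j$ are independent with densities $\nu\ti\ja$. Each $\nu^{(0)}\ia$ is Gaussian with mean $\xi\in\R$ and variance $v/\b$, $v>0$, and we call $(\xi,v)$ the \emph{initial condition}. We write $x\ti\ia$ for the mean of $\nu\ti\ia$, and $x\ti\ca$ for the vector $(x\ti\ia)_{i\in[N]}$.

The \emph{state evolution} starts from $\s_0^2=\EE(X-\xi)^2/\d$ and $\t_0=v/\d$, and reads
\begin{equation}\label{eq:SE}
\s_{t+1}^2=\frac1\d\,\EE\big(\eta(X+\s_tZ;\t_t)-X\big)^2,\qquad
\t_{t+1}=\frac{\t_t}\d\,\PP(|X+\s_tZ|>\t_t).
\end{equation}
The AMP equations start from $x^{(0)}=(\xi,\dots,\xi)$ and $z^{(0)}=y-Ax^{(0)}$, and read
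\begin{equation}\label{eq:AMP}
\begin{gathered}
r\ti=x\ti+A^Tz\ti,\qquad x\tti=\eta(r\ti;\t_t),\\
z\tti=y-Ax\tti+m^{-1}\|x\tti\|_0\,z\ti .
\end{gathered}
\end{equation}

\subsection{Main results}

The first theorem reduces BP to the state evolution.

\begin{theorem}\label{TH:AMP}
Fix $\d$, a signal law and an initial condition. Almost surely, for every sequence $\b=\b_N\to\infty$ and every $t\geq0$,
\[
\lim_{N\to\infty}\max_{a\in[m]}\frac1N\|x\ti\ca-x\ti\|_2^2=0 .
\]
In particular $\MSE_t:=\lim_N\max_aN^{-1}\|x\ti\ca-x^\circ\|_2^2$ exists and equals $\d\s_t^2$.
\end{theorem}

We say that BP \emph{recovers} the signal if $\MSE_t\to0$ as $t\to\infty$. Thus the limit in $N$ comes first, as in \cite{DMM1} and \cite{GP}. Let $\eBP(\d)$ be the supremum of the $\e$ such that BP recovers every signal law of sparsity at most $\e$ from every initial condition. Set
\begin{equation}\label{eq:K}
k_\e(\a):=\frac{\a^2D_\e(\a)^2}{R_\e(\a)},\qquad K:=\max_{\a>0}k_0(\a).
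\end{equation}
Numerically $K\approx0.879$, a value which the proofs do not use. Our main result is the following.

\begin{theorem}\label{TH:main}
\leavevmode
\begin{enumerate}[(i)]
\item If $\d\geq3/4$, then $\eBP(\d)=\eDT(\d)$.
\item As $\d\to0$,
\[
\eBP(\d)=\exp\Big(-\frac{K+o(1)}{2\d}\Big).
\]
\end{enumerate}
\end{theorem}

In other words, let $k=\e N$ with $\e$ small. To recover all signal laws up to this sparsity, $\ell_1$ minimisation needs about $2k\log(N/k)$ measurements, whereas BP needs about $0.44\,N/\log(N/k)$.

The gap is not caused by special signals or special initial conditions.

\begin{theorem}\label{TH:typical}
There is $\d_0>0$ such that the following holds. Let $\d\leq\d_0$, and suppose that for some integer $n\geq1$
\begin{equation}\label{eq:stripes}
6\,\d^{n+1}\log(1/\e)\leq\e\leq\d^n .
\end{equation}
Then for every signal law of sparsity $\e$ there is $c>0$ such that $\limsup_t\MSE_t\geq c$ for Lebesgue almost every initial condition.
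\end{theorem}

The case $n=1$ includes all $\e\in[12\d^2\log(1/\d),\d]$. This is all but a vanishing fraction of the interval $(0,\eDT(\d))$ on which \eqref{eq:l1} succeeds. Condition \eqref{eq:stripes} also holds for $\e=\d^r$, for any fixed real $r\geq1$ and $\d$ small.

\begin{proof}[Proof of Theorems \ref{TH:AMP}, \ref{TH:main} and \ref{TH:typical}]
Theorem \ref{TH:AMP} follows from Proposition \ref{prop:induction}(b) and Theorem \ref{th:BM}. Theorem \ref{TH:main}(i) follows from Proposition \ref{prop:recovery}(ii) and (iii).

For Theorem \ref{TH:main}(ii), fix $\theta\in(0,1)$ and let $\d$ be small. If $2\d\log(1/\e)\geq(1+\theta)K$, then BP recovers the signal by Proposition \ref{prop:recovery}(i) and \eqref{eq:astar}. Conversely, let $\hat\a$ be the maximiser of $k_0$, which satisfies $\hat\a^2<3$ by Lemma \ref{lem:noise}. Take $\e=\hat\a^2\d^n$, with $n$ the largest integer such that $2(1+\theta)\d\log(1/\e)\leq K$. Proposition \ref{prop:failure} with $b=\hat\a$ gives $\eBP(\d)\leq\e$, and
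\[
\log(1/\e)\geq \frac{K}{2(1+\theta)\d}-\log(1/\d).
\]
As $\theta$ is arbitrary, the claim follows.

Finally, under \eqref{eq:stripes} the number $b:=(\e/\d^n)^{1/2}$ is at most $1$. Lemma \ref{lem:noise} gives $k_0(b)\geq b^2/e\geq2.2\,\d\log(1/\e)$. Hence Theorem \ref{TH:typical} is Proposition \ref{prop:failure} with $\theta=1/10$.
\end{proof}

\begin{remark}
Theorem \ref{TH:main} does not depend on the quantifier over initial conditions. By the proof above, it remains true if the definition of $\eBP$ only asks for recovery from a set of initial conditions of positive measure. By Corollary \ref{cor:centred}, it also remains true if one asks for recovery from all centred initial conditions $(0,v)$.
\end{remark}

\begin{remark}
The results concern the equations \eqref{eq:BP} as they stand, with parallel updates and no damping. We do not determine $\eBP(\d)$ for intermediate $\d$. At $\e=\eDT(\d)$, the minimiser $\a_*$ of $R_\e$ is a fixed point of the map $F$ in \eqref{eq:F} below, with $F'(\a_*)=1-\a_*^2$. It loses stability at $\a_*=\sqrt2$, that is at $\d\approx0.198$. This suggests that the two thresholds separate there, but we do not prove it.
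\end{remark}

\subsection{Overview of the proof}

A difficulty stressed in \cite{GP} is that \eqref{eq:BP} multiplies $m-1$ central limit approximations. We use that all messages are log-concave, and we apply the local limit theorem only at the mean of an exponentially tilted sum. Each factor then contributes an error $O(\b^{-1/2}N^{-1})$ to the field at a variable node, so the total error vanishes with the temperature. The rest of the comparison with AMP is deterministic and takes place in the Euclidean norm. We never need to know how a message depends on $A$.

For the long time behaviour, the relevant quantity is the ratio $\a_t=\t_t/\s_t$ between threshold and error. When $\s_t$ is small, \eqref{eq:SE} is close to
\begin{equation}\label{eq:F}
\a_{t+1}=F(\a_t):=\sqrt{k_\e(\a_t)/\d},\qquad \t_{t+1}=\t_tD_\e(\a_t)/\d .
\end{equation}
Let $\d$ be small. If $\a_t^2$ exceeds $2\log(1/\e)$, almost only the true support passes the threshold, and $\a_{t+1}^2$ drops to $\e/\d$. Then almost everything passes, and $\a^2$ grows by a factor $1/\d$ at each step until it overshoots again. Over such a cycle the error is amplified. The overshoot cannot exceed $\max F^2\approx K/\d$, and the comparison of $K/\d$ with $2\log(1/\e)$ gives the constant in Theorem \ref{TH:main}(ii).

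To prove failure, we show that $F$ is expanding, in a suitable coordinate, outside two sets which lead into the cycle. The orbits that avoid the cycle then form a null set. To prove recovery we need a global argument, valid at all scales of the signal. It is provided by two Lyapunov functions, $\s^2/\t$ and $\s^2/\t+\t/\a_*^2$.

\subsection{Outline of the paper}
In Section \ref{sect:derivation} we derive the AMP equations. Section \ref{sect:prelim} collects estimates on the state evolution. Recovery is proved in Section \ref{sect:recovery} and failure in Section \ref{sect:failure}. Appendix \ref{app:logconcave} contains the proofs of two lemmas on log-concave densities, and Appendix \ref{app:null} the proof of a lemma on expanding maps.

\subsection{Notations}
We denote by $\phi$ the standard Gaussian density and by $\|x\|_0$ the number of non-zero entries of $x$. We set $c_0:=1-2/\pi>1/3$. The constants $c,C>0$ may change from line to line. In Section \ref{sect:derivation} they may depend on $t$ and on the data of the problem, and all $O$ and $o$ estimates there are uniform in the node indices.

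A sequence of vectors $u=u(N)$ in $\R^N$ or $\R^m$ is \emph{negligible} if $\|u\|_2=o(\sqrt N)$. It is \emph{regular} if
\[
\lim_{T\to\infty}\limsup_{N\to\infty}\frac1N\sum_iu_i^21_{\{|u_i|>T\}}=0 .
\]
If $u$ depends on further parameters, these properties are meant to hold uniformly in them. Negligible vectors are regular, and so are sums of regular vectors. A regular vector satisfies $\|u\|_2=O(\sqrt N)$ and $\|u\|_\infty=o(\sqrt N)$. Its entrywise product with a negligible vector having bounded entries is negligible.

\section{Derivation of the AMP equations at vanishing temperature}\label{sect:derivation}

Products and convolutions preserve log-concavity, so all the messages are log-concave. Let $M\ti\ia(h)$ be the mean of the density proportional to $e^{\b hs}\nu\ti\ia(s)$. Its derivative in $h$ is $\b$ times the variance of that density. We set
\[
S\ti_a(\l):=\sum_{j=1}^NA_{aj}M\ti\ja(A_{aj}\l).
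\]
The main result of this section is the following.

\begin{proposition}\label{prop:induction}
Almost surely, for every sequence $\b_N\to\infty$ and every $t\geq0$:
\begin{enumerate}[(a)]
\item for large $N$, the functions $M\ti\ia$ are defined on $\R$, and $0<(M\ti\ia)'\leq C$ and $(S\ti_a)'\geq c$ on $\R$;
\item $x\ti\ca-x\ti$ is negligible;
\item $\big(y_a-S\ti_a(0)-z\ti_a\big)_{a\in[m]}$ is negligible;
\item for every sequence $\rho_N=o(\sqrt N)$, the vector with entries $e_a:=\sup_{|\l|\leq\rho_N}|(S\ti_a)'(\l)-\t_t|$ is negligible.
\end{enumerate}
\end{proposition}

The randomness of $A$ enters through two facts. The first is the theorem of Bayati and Montanari \cite[Theorems 1 and 2]{BM}, in the following form. (The case $\xi\neq0$ is obtained by translating the signal and the non-linearities.)

\begin{theorem}\label{th:BM}
Run \eqref{eq:AMP} with any deterministic thresholds $\t_t>0$, and define $\s_t$ by the first equation of \eqref{eq:SE}. Almost surely, for every $t$, the empirical laws of $(r\ti_i,x^\circ_i)_{i\in[N]}$ and $(z\ti_a)_{a\in[m]}$ converge to the laws of $(X+\s_tZ,X)$ and $\s_tZ$, weakly and with second moments.
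\end{theorem}

Thus $r\ti$, $x\ti$ and $z\ti$ are regular. So is $y$, which equals $z^{(0)}$ when $\xi=0$. Replacing the last threshold $\t_t$ by $3\t_t$ and using the last equation of \eqref{eq:AMP}, we also get that
\begin{equation}\label{eq:Au}
A\,\eta(r\ti;3\t_t)\quad\text{is regular.}
\end{equation}

The second fact is a list of standard consequences of Gaussian tail bounds and the Borel--Cantelli lemma. Let $B_{ai}:=A_{ai}^2-1/m$. Almost surely,
\begin{gather}
\|A\|_{\rm op}=O(1),\qquad \|B\|_{\rm op}=o(1),\qquad A_{ai}^2=O(N^{-1}\log N),\label{eq:A1}\\
\sum_bA_{bi}^2=1+o(1),\quad\sum_jA_{aj}^2=\frac1\d+o(1),\quad\sum_bA_{bi}^4+\sum_jA_{aj}^4=O\Big(\frac1N\Big).\label{eq:A2}
\end{gather}
Moreover, for each $c>0$ there is $c'>0$ such that for large $N$
\begin{equation}\label{eq:A3}
\sum_{j\in I}A_{aj}^2\geq c'\qquad\text{for all $a$ and all $I\subset[N]$ with $|I|\geq cN$}.
\end{equation}
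We fix a realisation with all these properties. The next two lemmas are proved in Appendix \ref{app:logconcave}.

\begin{lemma}\label{lem:LLT}
There are absolute constants $\Delta_0,C>0$ with the following property. Consider finitely many independent centred variables with log-concave densities and standard deviations $w_j$. Assume that $\sum w_j^2=1$ and $\Delta:=\sum w_j^3\leq\Delta_0$. Then the density $p$ of their sum is $C^2$, and
\[
|(\log p)'(0)|+|(\log p)''(0)+1|\leq C\Delta .
\]
\end{lemma}

\begin{lemma}\label{lem:Laplace}
Fix $\t,\kappa>0$ and let $\b=\b_N\to\infty$. Let $Q=Q_N$ be $C^2$ functions with $\kappa\leq Q''\leq1/\kappa$ on $\R$ and $Q''\to1/\t$ locally uniformly. Call $h:=-Q'(0)$ the \emph{field}, and let $\langle\cdot\rangle$ and $\Var$ refer to the density proportional to $e^{-\b(|s|+Q(s))}$.
\begin{enumerate}[(i)]
\item For large $N$ we have $\langle s^2\rangle^{1/2}\leq C(1+|h|)$ and $\b\Var(s)\leq C$. If $|h|\geq2$, then also $\b\Var(s)\geq c$. The constants depend only on $\kappa$.
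\item If $h\to h_0\in\R$, then $\langle s\rangle\to\eta(\t h_0;\t)$. If moreover $|h_0|\neq1$, then $\b\Var(s)\to\t1_{\{|h_0|>1\}}$.
\end{enumerate}
\end{lemma}

We first treat the factor nodes. We drop the index $t$ from $M\ia$, $S_a$ and $\t$, and set
\begin{gather*}
J\ai:=-\b^{-1}\log\hat\nu\ti\ai,\qquad \l_a:=S_a^{-1}(y_a),\qquad \mu_{ia}:=M\ia(A_{ai}\l_a),\\
h_i:=-\sum_bJ'\bi(0),\qquad h\ia:=-\sum_{b\neq a}J'\bi(0).
\end{gather*}

\begin{lemma}\label{lem:factor}
Assume (a)--(d) at time $t$. Then:
\begin{enumerate}[(i)]
\item $(\t\l_a-z\ti_a)_a$ and $(\mu_{ia}-x\ti_i)_i$ are negligible;
\item $cA_{ai}^2\leq J''\ai\leq CA_{ai}^2$ on $\R$, and $\sum_aJ''\ai(s)=1/\t+o(1)$ uniformly for $|s|\leq\sqrt N$;
\item $|J'\ai(s)+A_{ai}\l_a|\leq CA_{ai}^2(|\mu_{ia}|+|s|)+C|A_{ai}|N^{-1/2}$ for all $s\in\R$;
\item $(\t h_i-r\ti_i)_i$ and $(\t h\ia-r\ti_i)_i$ are negligible.
\end{enumerate}
\end{lemma}

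\begin{proof}
By (a) we have $|\l_a|\leq C|y_a-S_a(0)|$, so $(\l_a)_a$ is regular by (c). We use (d) with $\rho_N=\max_a|\l_a|+\log N$, and note that the $e_a$ are bounded. Then (i) follows from (b), (c) and the inequalities
\[
|\t\l_a-y_a+S_a(0)|\leq e_a|\l_a|,\qquad|\mu_{ia}-x\ti\ia|\leq C|A_{ai}\l_a| .
\]

Let $S\ai(\l):=S_a(\l)-A_{ai}M\ia(A_{ai}\l)$. Its derivative is $S_a'+o(1)$ and lies in $[c,C]$. Hence we can define $\l_{ai}(s)$ by $S\ai(\l_{ai}(s))=y_a-A_{ai}s$.

The density proportional to $e^{\b\l w}p\ti\ai(w)$ is that of $\sum_{j\neq i}A_{aj}\zeta_j$ when each $\zeta_j$ is tilted by $e^{\b A_{aj}\l\zeta_j}$. Its mean is $S\ai(\l)$ and its variance is $S'\ai(\l)/\b$. After standardisation, the $j$-th summand has variance at most $CA_{aj}^2$. By \eqref{eq:A2}, Lemma \ref{lem:LLT} applies with $\Delta=O(N^{-1/2})$. Choosing $\l=\l_{ai}(s)$ and undoing the standardisation, we obtain uniformly in $s\in\R$
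\begin{equation}\label{eq:Jder}
J'\ai(s)=-A_{ai}\Big(\l_{ai}(s)+O\big((\b N)^{-1/2}\big)\Big),\qquad
J''\ai(s)=\frac{A_{ai}^2(1+o(1))}{S'\ai(\l_{ai}(s))}.
\end{equation}
Since $S\ai(\l_a)=y_a-A_{ai}\mu_{ia}$, the mean value theorem gives
\begin{equation}\label{eq:mvt}
\l_{ai}(s)=\l_a+\frac{A_{ai}(\mu_{ia}-s)}{T_{ai}(s)},
\end{equation}
where $T_{ai}(s)$ is a value of $S'\ai$ at a point between $\l_a$ and $\l_{ai}(s)$. This proves (iii) and the first part of (ii).

If $|s|\leq\sqrt N$, then $|\l_{ai}(s)|\leq\rho_N$ by \eqref{eq:mvt} and \eqref{eq:A1}. So $T_{ai}(s)$ and $S'\ai(\l_{ai}(s))$ differ from $\t$ by at most $e_a+o(1)$. By the Cauchy--Schwarz inequality and \eqref{eq:A2},
\[
\sum_aA_{ai}^2e_a\leq CN^{-1/2}\|e\|_2=o(1).
\]
This completes (ii), and it shows that $\sum_aA_{ai}^2/T_{ai}(0)=1/\t+o(1)$. Summing the first equation of \eqref{eq:Jder} over $a$, we find
\[
h_i=\sum_aA_{ai}\l_a+\Big(\frac1\t+o(1)\Big)x\ti_i+O\Big(\sum_aA_{ai}^2|\mu_{ia}-x\ti_i|\Big)+O(\b^{-1/2}).
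\]
The squared Euclidean norm of the third term is at most $CN^{-1}\sum_{a,i}(\mu_{ia}-x_i\ti)^2=o(N)$. By (i) and $\|A\|_{\rm op}=O(1)$, the first vector in (iv) is negligible. The second is negligible as well, because $h\ia-h_i=J'\ai(0)$ is bounded by (iii) and $\max_a|\l_a|=o(\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:induction}]
At $t=0$ we have $M\ia(h)=\xi+vh$, and (a)--(d) follow from \eqref{eq:A2}. We assume (a)--(d) at time $t$ and prove them at time $t+1$. Write $\chi_j:=1_{\{|r\ti_j|>\t\}}$. By \eqref{eq:A1} and Theorem \ref{th:BM},
\begin{equation}\label{eq:chi}
\Big(\sum_jA_{aj}^2\chi_j-\frac{\|x\tti\|_0}m\Big)_{a}=B\chi\ \text{ is negligible},\qquad\frac{\|x\tti\|_0}m\to\frac{\t_{t+1}}{\t}.
\end{equation}

We shall use the following consequence of Lemma \ref{lem:Laplace}. Let $Q_1,\dots,Q_N$ satisfy its assumptions uniformly, with fields $g_1,\dots,g_N$ such that $\t g-r\ti$ is negligible. Then
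\begin{equation}\label{eq:star}
\big(\langle s\rangle_j-x\tti_j\big)_j\ \text{ is negligible},\qquad
\sum_jA_{aj}^2\big(\b\Var_j(s)-\t\chi_j\big)=o(1).
\end{equation}
Indeed, the limits in Lemma \ref{lem:Laplace}(ii) are uniform for fields in a compact subset of $\R\setminus\{\pm1\}$. The vector $g$ is regular and its limiting empirical law has no atoms, so the other indices are controlled by Lemma \ref{lem:Laplace}(i). This gives the first statement and shows that $(\b\Var_j(s)-\t\chi_j)_j$ is negligible. The second statement then follows from the Cauchy--Schwarz inequality and \eqref{eq:A2}.

By Lemma \ref{lem:factor}(ii), the density proportional to $e^{\b A_{aj}\l s}\nu\tti\ja(s)$ is of the form considered in Lemma \ref{lem:Laplace}, with field $h\ja+A_{aj}\l$. By Lemma \ref{lem:factor}(iv), we can apply \eqref{eq:star} along any sequences $a=a_N$ and $\l=o(\sqrt N)$. Taking $\l=0$ gives (b), and combining with \eqref{eq:chi} gives (d).

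\emph{Proof of (a).} Only the lower bound on $(S\tti_a)'$ needs an argument. Suppose that $(S\tti_a)'(\l)\to0$ along a subsequence, with $a$ and $\l$ depending on $N$. By Lemma \ref{lem:Laplace}(i) and \eqref{eq:A3}, we have $|h\ja+A_{aj}\l|<2$ for all but $o(N)$ indices $j$. By Lemma \ref{lem:factor}(iv) it follows that
\[
|r\ti_j+\t\l A_{aj}|\leq3\t\qquad\text{for all }j\in I,
\]
where $|I|=N-o(N)$. Together with \eqref{eq:A3}, this forces $\l=O(\sqrt N)$. Let $u:=\eta(r\ti;3\t)$. Since $u_jr_j\ti=u_j^2+3\t|u_j|$, we have $u_j^2\leq-\t\l A_{aj}u_j$ for $j\in I$. The vector $u$ is regular, so its restriction to the complement of $I$ is negligible. Summing over $j$ and using \eqref{eq:Au}, we get
\[
\|u\|_2^2\leq\t|\l|\,|(Au)_a|+o(N)=o(N).
\]
This is impossible, since $\|u\|_2^2/N\to\EE\,\eta(X+\s_tZ;3\t)^2>0$.

\emph{Proof of (c).} For $\theta\in[0,1]$, let $\langle\cdot\rangle_{j,\theta}$ refer to the density proportional to $e^{-\b\theta J_{a\to j}}\nu\tti\ja$. It is of the form considered in Lemma \ref{lem:Laplace}, with field $(1-\theta)h\ja+\theta h_j$, so \eqref{eq:star} applies. The mean $\bar x_j:=\langle s\rangle_{j,1}$ does not depend on $a$, and $\bar x-x\tti$ is negligible.

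Write $J_{a\to j}(s)=-A_{aj}\l_as+E_j(s)$. Then
\begin{equation}\label{eq:interp}
\bar x_j-x\tti\ja=\int_0^1\Big(A_{aj}\l_a\,\b\Var_{j,\theta}(s)-\b\Cov_{j,\theta}(s,E_j)\Big)d\theta .
\end{equation}
These densities are strongly log-concave, so the Brascamp--Lieb inequality \cite{BL} gives $\b\Var_{j,\theta}(f)\leq C\langle f'^2\rangle_{j,\theta}$ for every smooth $f$. By Lemma \ref{lem:factor}(iii) and Lemma \ref{lem:Laplace}(i),
\[
\b|\Cov_{j,\theta}(s,E_j)|\leq CA_{aj}^2\big(1+|\mu_{ja}|+|h_j|+|h\ja|\big)+C|A_{aj}|N^{-1/2}.
\]
As a vector indexed by $j$, the bracket has Euclidean norm $O(\sqrt N)$. Also $\sum_jA_{aj}^6=o(1/N)$. Multiplying \eqref{eq:interp} by $A_{aj}$ and summing over $j$, we therefore obtain
\[
(A\bar x)_a-S\tti_a(0)=\t\l_a\Big(\sum_jA_{aj}^2\chi_j+o(1)\Big)+o(1).
\]
By \eqref{eq:chi} and Lemma \ref{lem:factor}(i), the right hand side equals $m^{-1}\|x\tti\|_0z\ti_a$ up to a negligible vector. Since $A(\bar x-x\tti)$ is negligible, (c) follows from \eqref{eq:AMP}.
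\end{proof}

\begin{remark}
In \cite{DMM2} the threshold is updated by $\t_{t+1}=\t_t\|x\tti\|_0/m$. By the limit in \eqref{eq:chi} and induction on $t$, this changes the iterates \eqref{eq:AMP} by negligible vectors. Hence Theorems \ref{TH:main} and \ref{TH:typical} also hold for that algorithm.
\end{remark}

\section{Estimates on the state evolution}\label{sect:prelim}

From now on we study the orbits of \eqref{eq:SE} from arbitrary $\s_0,\t_0>0$. Given $\a,\s>0$, let $Y:=X/\s+Z$ and
\[
D:=\PP(|Y|>\a),\qquad R:=\EE\big(\eta(Y;\a)-X/\s\big)^2,\qquad L:=\EE\min(Y^2/\a^2,1).
\]
With $\a_t:=\t_t/\s_t$ and with $D,R$ evaluated at $(\a_t,\s_t)$, the state evolution becomes
\begin{equation}\label{eq:SE2}
\s_{t+1}^2=\s_t^2\,\frac R\d,\qquad\t_{t+1}=\t_t\,\frac D\d,\qquad\a_{t+1}^2=\frac{\a_t^2D^2}{\d R}.
\end{equation}
We also set $L_\e(\a):=\e+(1-\e)\EE\min(Z^2/\a^2,1)$. Gaussian integration by parts (Stein's risk formula) gives
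\begin{equation}\label{eq:SURE}
R=2D-1+\a^2L,\qquad R_\e=2D_\e-1+\a^2L_\e .
\end{equation}

\begin{proposition}\label{prop:apriori}
For every signal law of sparsity $\e$ and all $\a,\s>0$,
\begin{gather}
D_0\leq D\leq D_\e,\qquad L\leq L_\e,\label{eq:mono}\\
(1+c_0\a^2)D^2\leq R\leq D^2+\a^2,\qquad\a^2D^2\leq(K+\e)R.\label{eq:RD}
\end{gather}
Every orbit satisfies
\begin{equation}\label{eq:alphabound}
\sup_{t\geq1}\a_t^2\leq\frac{K+\e}\d,\qquad\limsup_{t\to\infty}\a_t^2\leq\frac{1-\d}{c_0\d}.
\end{equation}
Moreover, there is a compact interval $\mathcal I\subset(0,\infty)$, depending only on $\d$, which contains $\a_t$ for all large $t$.
\end{proposition}

We start with the functions in \eqref{eq:DR}. Let $I_k(\a):=\int_0^\infty s^ke^{-\a s-s^2/2}ds$. Then $D_0=2\phi I_0$, $R_0=2\phi I_2$, $R_0'=-4\phi I_1$, and
\begin{equation}\label{eq:Ik}
I_1=1-\a I_0,\qquad I_{k+1}=kI_{k-1}-\a I_k\ \ (k\geq1),\qquad I_k'=-I_{k+1}.
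\end{equation}
It follows that
\begin{equation}\label{eq:ident}
D_\e'=-2(1-\e)\phi,\qquad R_\e'=2\a D_\e-4(1-\e)\phi,\qquad R_\e-D_\e=\frac\a2R_\e' .
\end{equation}
In particular $R_\e''=2D_\e>0$. For $\e>0$, the function $R_\e$ has a unique minimiser $\a_*=\a_*(\e)>0$. It solves $\e\a=2(1-\e)\phi I_1$, and $I_1\sim\a^{-2}$ at infinity. Therefore
\begin{equation}\label{eq:astar}
R_\e(\a_*)=D_\e(\a_*)=\frac{2(1-\e)\phi(\a_*)}{\a_*},\qquad\lim_{\e\to0}\frac{\a_*(\e)^2}{2\log(1/\e)}=1 .
\end{equation}
The logarithmic derivative of the map $F$ in \eqref{eq:F} is
\begin{equation}\label{eq:Lambda}
\Lambda_\e(\a):=\frac{\a k_\e'}{2k_\e}=1+\frac{\a D_\e'}{D_\e}-\frac{\a R_\e'}{2R_\e}=\frac{D_\e}{R_\e}+\frac{\a D_\e'}{D_\e}.
\end{equation}

\begin{lemma}\label{lem:noise}
For all $\a>0$,
\[
1-\a^2\leq\Lambda_0(\a)\leq1-c_0\a^2,\qquad\a^2e^{-\a^2}\leq k_0(\a)\leq\a^2e^{-c_0\a^2}.
\]
The function $\Lambda_0$ has exactly one zero $\hat\a$. It satisfies $\hat\a^2<3$ and $k_0(\hat\a)=K$.
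\end{lemma}

\begin{proof}
The Laplace density is a mixture of centred Gaussian densities. Hence $e^{-\a|s|-s^2/2}$ is proportional to the density of $VZ$, for some $V>0$ independent of $Z$. By Jensen's inequality,
\begin{equation}\label{eq:mixture}
I_1^2\leq\tfrac2\pi I_0I_2,\qquad I_0I_4\geq3I_2^2 .
\end{equation}
From \eqref{eq:Ik} we get $I_2-I_0I_1=\a(I_0I_2-I_1^2)$. Thus
\[
\Lambda_0=1-\frac\a{I_0}+\frac{\a I_1}{I_2}=1-\a^2\Big(1-\frac{I_1^2}{I_0I_2}\Big).
\]
This gives the bounds on $\Lambda_0$. Those on $k_0$ follow by integration, since $k_0(\a)\sim\a^2$ at the origin. In particular $\Lambda_0$ has a zero, and every zero satisfies $\a^2\leq1/c_0<3$.

By the last expression in \eqref{eq:Lambda}, the zeros of $\Lambda_0$ are the solutions of $\a I_2/I_0^2=1$. There is only one, because \eqref{eq:Ik} and \eqref{eq:mixture} give
\[
\a\frac d{d\a}\log\frac{\a I_2}{I_0^2}=1-\frac{\a I_3}{I_2}+\frac{2\a I_1}{I_0}=\frac{I_4}{I_2}-\frac{2I_2}{I_0}>0.\qedhere
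\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:apriori}]
The upper bounds in \eqref{eq:mono} follow by splitting according to whether $X=0$. The lower bound holds because a centred interval has larger Gaussian measure than its translates. The bound $R\leq D^2+\a^2$ follows from \eqref{eq:SURE}, since $2D-1\leq D^2$ and $L\leq1$.

Let $D^\mu$ and $R^\mu$ be the values of $D$ and $R$ conditionally on $X/\s=\mu$. The conditional density of $|Y|$ is proportional to $\phi(s)\cosh(\mu s)$, and $\cosh(\mu s)$ is non-decreasing for $s\geq0$. Hence the conditional mean of $Y^2$ on $\{|Y|\leq\a\}$ is at least $q:=\EE[Z^2\mid|Z|\leq\a]$. By \eqref{eq:SURE},
\[
R^\mu\geq2D^\mu-1+\a^2D^\mu+q(1-D^\mu).
\]
The right hand side is affine in $D^\mu\in[D_0,1]$, and equals $R_0$ and $1+\a^2$ at the two endpoints. By convexity of the square,
\[
\frac{(D^\mu)^2}{R^\mu}\leq\max\Big(\frac{D_0^2}{R_0},\frac1{1+\a^2}\Big).
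\]
The Cauchy--Schwarz inequality gives $D^2/R\leq\EE[(D^\mu)^2/R^\mu]$, where the average is over $\mu=X/\s$. Therefore
\[
\frac{\a^2D^2}R\leq(1-\e)k_0(\a)+\e\max\Big(k_0(\a),\frac{\a^2}{1+\a^2}\Big).
\]
This is at most $K+\e$, and by Lemma \ref{lem:noise} it is at most $\a^2/(1+c_0\a^2)$. So \eqref{eq:RD} holds.

Inserting \eqref{eq:RD} in \eqref{eq:SE2}, we obtain the first bound in \eqref{eq:alphabound} and
\[
\d(\a_t^{-2}+c_0)\leq\a_{t+1}^{-2}\leq\d\big(\a_t^{-2}+D_0(\a_t)^{-2}\big).
\]
The left inequality gives the second bound in \eqref{eq:alphabound}. For $t\geq1$ we have $D_0(\a_t)\geq D_0(\sqrt{(K+1)/\d})$. Hence the right inequality bounds $\limsup_t\a_t^{-2}$ in terms of $\d$ alone.
\end{proof}

The next lemma makes the approximation \eqref{eq:F} precise.

\begin{lemma}\label{lem:smallsigma}
The functions $D$ and $R$ are real analytic in $(\a,\log\s)$. As $\s\to0$, the differences $D-D_\e$ and $R-R_\e$ tend to zero together with all their derivatives in $(\a,\log\s)$, locally uniformly in $\a$. The convergence is uniform over the signal laws such that $|X|\geq1$ on $\{X\neq0\}$.
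\end{lemma}

\begin{proof}
Let $p_\s(s):=\EE\,\phi(s-X/\s)$. By \eqref{eq:SURE},
\[
D=1-\int_{-\a}^\a p_\s(s)\,ds,\qquad R=1+\a^2-\int_{-\a}^\a(2+\a^2-s^2)p_\s(s)\,ds .
\]
The same formulas with $(1-\e)\phi$ in place of $p_\s$ give $D_\e$ and $R_\e$. For $s$ in a bounded subset of $\mathbb C$ and $|\arg\s|\leq\pi/8$, we have $|\phi(s-x/\s)|\leq Ce^{-cx^2/|\s|^2}$ for all real $x$. So $p_\s(s)$ is holomorphic in that region, and
\[
|p_\s(s)-(1-\e)\phi(s)|\leq C\,\EE\big[e^{-cX^2/|\s|^2}1_{\{X\neq0\}}\big].
\]
The claims follow from dominated convergence and Cauchy's estimates.
\end{proof}

\section{Analysis of the AMP equations I: recovery}\label{sect:recovery}

\begin{proposition}\label{prop:recovery}
Consider a signal law of sparsity $\e$ and any orbit of \eqref{eq:SE}.
\begin{enumerate}[(i)]
\item If $K+\e<\d\,\a_*(\e)^2$, then $\s_t\to0$ exponentially fast.
\item If $\d\geq3/4$ and $\e<\eDT(\d)$, then $\s_t\to0$ exponentially fast.
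\item If $\e>\eDT(\d)$, then $\s_t$ does not tend to zero.
\end{enumerate}
\end{proposition}

Part (ii) rests on the following inequality.

\begin{lemma}\label{lem:H}
Let $\d\geq3/4$, $\bar\e:=\eDT(\d)$ and $a:=\a_*(\bar\e)$. For all $\a\in(0,1]$ we have $D_{\bar\e}+D_0\geq\d$ and
\[
H(\a):=\frac{R_{\bar\e}-D_{\bar\e}}{\a^2}+\frac{D_{\bar\e}(D_{\bar\e}-\d)}{a^2\d}\leq0 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:astar}, $\d=D_{\bar\e}(a)=2(1-\bar\e)\phi(a)/a$. Since $2\phi(1)<3/4$, this implies $a<1$. Set $p(\a):=\phi(\a)/\phi(a)$ and $G(\a):=\int_a^\a p$. Then \eqref{eq:ident} becomes
\[
D_{\bar\e}=\d(1-aG),\qquad\frac{R_{\bar\e}-D_{\bar\e}}{\a^2}=D_{\bar\e}-\frac{\d ap}\a .
\]
For $\a\leq1$ we have $aG\leq a(1-a)\leq1/4$ and $D_0(\a)\geq D_0(1)>1/4$. This proves the first claim.

Next, $H(a)=0$. Using $p'=-\a p$, we compute
\[
H'=\d a\,p\,g,\qquad g(\a):=\frac1{\a^2}-\frac1{a^2}+\frac{2G(\a)}a .
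\]
If $\a\leq a$, then $\a^3\phi(\a)\leq\a\phi(\a)\leq a\phi(a)$. This means that $g'=2p/a-2/\a^3\leq0$, so $g\geq g(a)=0$ on $(0,a]$. If $a\leq\a\leq1$, then $G\leq\a-a$ and
\[
g(\a)\leq\frac{\a-a}{a^2\a^2}\,(2a\a^2-\a-a)\leq0 .
\]
Thus the maximum of $H$ on $(0,1]$ is $H(a)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:recovery}]
(i) By Proposition \ref{prop:apriori}, $\a_t$ eventually stays in a compact subset of $(0,\a_*(\e))$. On this set \eqref{eq:SURE}, \eqref{eq:mono} and \eqref{eq:ident} give
\[
R-D=D-1+\a^2L\leq R_\e-D_\e=\frac\a2R_\e'(\a)\leq-c .
\]
By \eqref{eq:SE2}, each step multiplies $\s_t^2/\t_t=\s_t/\a_t$ by $R/D\leq1-c$. Since $\a_t$ is bounded, the claim follows.

(ii) We have $(1-\d)/(c_0\d)<1$. By Proposition \ref{prop:apriori}, $\a_t$ eventually stays in a compact subset of $(0,1]$. With the notation of Lemma \ref{lem:H}, set
\[
W_t:=\frac{\s_t^2}{\t_t}+\frac{\t_t}{a^2}=\t_t\Big(\frac1{\a_t^2}+\frac1{a^2}\Big).
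\]
By \eqref{eq:SE2} and \eqref{eq:SURE},
\begin{equation}\label{eq:W}
\frac D{\t_t}(W_{t+1}-W_t)=L-\frac{1-D}{\a_t^2}+\frac{D(D-\d)}{a^2\d}.
\end{equation}
We compare each term with its analogue for $L_{\bar\e}$ and $D_{\bar\e}$. By \eqref{eq:mono} we have $D\leq D_{\bar\e}$ and, on our compact set,
\[
L\leq L_\e=L_{\bar\e}-(\bar\e-\e)(1-L_0)\leq L_{\bar\e}-c .
\]
By the first claim of Lemma \ref{lem:H} and $D\geq D_0$,
\[
D_{\bar\e}(D_{\bar\e}-\d)-D(D-\d)=(D_{\bar\e}-D)(D_{\bar\e}+D-\d)\geq0 .
\]
Hence \eqref{eq:W} is at most $H(\a_t)-c\leq-c$. It follows that $W_{t+1}\leq W_t-c\t_t\leq(1-c')W_t$ for large $t$. Since $\s_t\leq\a_tW_t$, the claim follows.

(iii) Here $\min R_\e>\d$. By Lemma \ref{lem:smallsigma}, $R>\d$ whenever $\a\in\mathcal I$ and $\s$ is small. If $\s_t$ tended to zero, it would therefore be eventually increasing, which is absurd.
\end{proof}

\section{Analysis of the AMP equations II: failure}\label{sect:failure}

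In this section we write $\ell:=\log(1/\e)$.

\begin{proposition}\label{prop:failure}
For every $\theta\in(0,1)$ there is $\d_\theta>0$ such that the following holds. Let $\d\leq\d_\theta$ and $\e=b^2\d^n$, where $n\geq1$ is an integer, $0<b\leq\sqrt3$ and
\begin{equation}\label{eq:hyp}
k_0(b)\geq2(1+\theta)\d\ell .
\end{equation}
Then for every signal law of sparsity $\e$ there is $\s_*>0$ such that $\limsup_t\s_t\geq\s_*$ for almost every $(\s_0,\t_0)\in(0,\infty)^2$, and for almost every initial condition $(\xi,v)$. The same $\s_*$ can be used for all laws of sparsity $\e$ such that $|X|\geq1$ on $\{X\neq0\}$.
\end{proposition}

We first study the map $F$ under these assumptions. Until the end of Lemma \ref{lem:expand}, $o(1)$ refers to $\d\to0$ with $\theta$ fixed, and is uniform in $n$, $b$ and $\a$. Note that $\e\leq3\d$, so $\ell\to\infty$. In particular,
\begin{equation}\label{eq:unif}
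k_\e/k_0\to1\quad\text{and}\quad\Lambda_\e\to\Lambda_0\qquad\text{uniformly on bounded subsets of }(0,\infty).
\end{equation}
Let $\vartheta(\a):=(1-\e)D_0(\a)/D_\e(\a)$. This is the share of false alarms among the coordinates which pass the threshold, and it decreases in $\a$. We introduce the open sets
\[
\mathcal P:=\{\a:\vartheta(\a)<\ell^{-1/4}\},\qquad
\mathcal U:=\Big\{\a\in(0,2):k_0(\a)>\frac K{1+\theta/2}\Big\}.
\]
The set $\mathcal U$ depends only on $\theta$ and contains $\hat\a$. Since $\log D_0(\a)\sim-\a^2/2$ at infinity,
\begin{equation}\label{eq:P}
\mathcal P=(\a_{\mathcal P},\infty),\qquad\a_{\mathcal P}^2=(2+o(1))\ell .
\end{equation}
We write $F^j$ for the $j$-th iterate of $F$.

\begin{lemma}\label{lem:cycle}
For $\d$ small, $F(\overline{\mathcal U})\subset\mathcal P$ and $F^{n+1}(\overline{\mathcal P})\subset\mathcal P$. Moreover,
\[
\prod_{j=0}^n\frac{D_\e(F^j(\a))}\d\geq3\qquad\text{for all }\a\in\overline{\mathcal P}.
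\]
\end{lemma}

\begin{proof}
On $\overline{\mathcal U}$ we have, by \eqref{eq:unif} and \eqref{eq:hyp},
\[
F(\a)^2\geq\frac{(1-o(1))K}{(1+\theta/2)\d}\geq(2-o(1))\frac{1+\theta}{1+\theta/2}\,\ell .
\]
By \eqref{eq:P} this gives the first inclusion.

Let $\a\in\overline{\mathcal P}$. Then $D_\e(\a)=(1+o(1))\e$. Since $R_0\leq D_0$ and $\a\to\infty$, also $R_\e(\a)=(1+o(1))\e\a^2$. Hence
\[
F(\a)^2=(1+o(1))\,\e/\d=(1+o(1))\,b^2\d^{n-1}.
\]
Letting $\s\to0$ in \eqref{eq:RD} gives $D_\e(s)^2\leq R_\e(s)\leq D_\e(s)^2+s^2$ for all $s>0$. So $k_\e(s)\leq s^2$, and $k_\e(s)\geq s^2(1-Cs^2)$ for $s\leq1$, with $C$ absolute. The upper bound gives $F^j(\a)^2\leq4\d^{n-j}$ for $1\leq j\leq n$. By the lower bound, the relative errors made at the points $F^j(\a)$ with $1\leq j<n$ add up to $O(\d)$. Therefore $F^n(\a)=(1+o(1))b$. Since $\Lambda_0$ is bounded on $(0,2]$, it follows from \eqref{eq:unif} and \eqref{eq:hyp} that
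\[
F^{n+1}(\a)^2=(1+o(1))\frac{k_0(b)}\d\geq(2+2\theta-o(1))\ell .
\]
This gives the second inclusion.

In the product, we bound $D_\e(F^j(\a))$ from below by $\e$ for $j=0$, by $1-F^j(\a)$ for $1\leq j<n$, and by $D_0(2)$ for $j=n$. The product is thus at least $c\e/\d^{n+1}=cb^2/\d$, with $c$ absolute. This tends to infinity, because $b^2\geq k_0(b)\geq2\d\ell$.
\end{proof}

\begin{lemma}\label{lem:expand}
For $\d$ small and all $\a\in(0,\infty)\setminus(\mathcal P\cup\mathcal U)$,
\begin{equation}\label{eq:expand}
|\Lambda_\e(\a)|\,\frac{1+F(\a)}{1+\a}>1 .
\end{equation}
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $D_\e^2/R_\e\leq(1-\e)D_0^2/R_0+\e$. Hence $D_\e/R_\e\leq\vartheta D_0/R_0+1$. Also $D_\e'/D_\e=\vartheta D_0'/D_0$. By \eqref{eq:Lambda} and Lemma \ref{lem:noise},
\[
-\Lambda_\e\geq-\vartheta\Lambda_0-1\geq\vartheta(c_0\a^2-1)-1 .
\]
Let $\a\notin\mathcal P$ with $\a\geq4$. If $\a^2\geq\ell$, then $\vartheta\geq\ell^{-1/4}\geq\a^{-1/2}$. If $\a^2\leq\ell$, then $D_0(\a)\geq\e^{1/2+o(1)}$, so $\vartheta\geq1/2\geq\a^{-1/2}$. Consequently there is an absolute constant $\bar\a\geq4$ such that $|\Lambda_\e(\a)|>1+\a$ for all $\a\geq\bar\a$ outside $\mathcal P$. This proves \eqref{eq:expand} for these $\a$.

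On $(0,\bar\a]\setminus\mathcal U$, Lemma \ref{lem:noise} and \eqref{eq:unif} give $|\Lambda_\e|\geq c_\theta>0$. On the same set $\Lambda_\e=1+O(\a)$ by \eqref{eq:Lambda}, uniformly in $\e$. Together these yield
\[
\frac{1+\a}{|\Lambda_\e(\a)|}\leq1+C_\theta\a .
\]
On the other hand, $F(\a)\geq c\a/\sqrt\d$ on $(0,\bar\a]$, with $c$ absolute. So \eqref{eq:expand} holds as soon as $c/\sqrt\d>C_\theta$.
\end{proof}

The left hand side of \eqref{eq:expand} is the modulus of the derivative of $F$ in the coordinate $w=\a+\log\a$. This lets us use the following lemma, which is proved in Appendix \ref{app:null}.

\begin{lemma}\label{lem:null}
Let $\mathcal Y\subset\R$ be compact, and let $f,g\in C^2(\R)$ with $|f'|>1$ on $\mathcal Y$. There is $\rho>0$ with the following property. Let $s_0\in\R$, and let $\Psi\in C^2(\R^2,\R^2)$ be such that
\[
\Psi(w,s)-\big(f(w),\,s+g(w)\big)
\]
has $C^2$ norm at most $\rho$ on $\{\operatorname{dist}(w,\mathcal Y)\leq1,\ s\leq s_0+1\}$. Then the set $\mathcal S$ of points whose whole forward orbit lies in $\mathcal Y\times(-\infty,s_0]$ has Lebesgue measure zero.
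\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:failure}]
Choose $\d_\theta$ so that Lemmas \ref{lem:cycle} and \ref{lem:expand} hold, and fix $\d$, $b$ and $n$. Consider an orbit with $\limsup_t\s_t<\s_*$. For large $t$ we have $\s_t<\s_*$ and $\a_t\in\mathcal I$. If $\s_*$ is small enough, Lemmas \ref{lem:smallsigma} and \ref{lem:cycle} and the compactness of $\mathcal I$ give, for such $t$,
\begin{align*}
\a_t\in\mathcal U&\ \Longrightarrow\ \a_{t+1}\in\mathcal P,\\
\a_t\in\mathcal P&\ \Longrightarrow\ \a_{t+n+1}\in\mathcal P\ \text{ and }\ \t_{t+n+1}\geq2\t_t .
\end{align*}
The sequence $\t_t=\a_t\s_t$ is bounded. Hence $\a_t$ lies in the compact set $\mathcal I\setminus(\mathcal P\cup\mathcal U)$ for all large $t$.

We pass to the coordinates $w=\a+\log\a$ and $s=\log\s$. Let $\mathcal Y$ be the image of that compact set, and let $\Psi:\R^2\to\R^2$ be the map \eqref{eq:SE2}. Let $f$ be the map $F$ in the coordinate $w$, and $g:=\frac12\log(R_\e/\d)$. By Lemmas \ref{lem:expand} and \ref{lem:smallsigma}, we can apply Lemma \ref{lem:null} with $s_0=\log\s_*$, after decreasing $\s_*$ if necessary. Thus every orbit with $\limsup_t\s_t<\s_*$ starts in $\bigcup_{t\geq0}\Psi^{-t}(\mathcal S)$, where $\mathcal S$ is a null set.

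The map $\Psi$ is real analytic. Its Jacobian determinant tends to $f'(w)$ as $s\to-\infty$, so it is not identically zero. Therefore $\Psi$ is a local diffeomorphism outside a closed null set, and preimages of null sets are null. This proves the statement about $(\s_0,\t_0)$. The map $(\xi,v)\mapsto(\s_0,\t_0)$ is a local diffeomorphism off the line $\xi=\EE X$, which gives the statement about $(\xi,v)$.

Finally, for given $\d$ and $\e$, the choice of $\s_*$ depends on the signal law only through the rate of convergence in Lemma \ref{lem:smallsigma}. This gives the last assertion.
\end{proof}

The centred initial conditions form a null set, so they need a separate argument.

\begin{corollary}\label{cor:centred}
Let $\d$ and $\e$ be as in Proposition \ref{prop:failure}. Let $\mathcal M$ be the set of signal laws of sparsity $\e$ with $|X|\geq1$ on $\{X\neq0\}$, endowed with the quadratic Wasserstein distance. For a dense $G_\delta$ set of pairs $(\mathrm{law},v)\in\mathcal M\times(0,\infty)$, BP does not recover the signal from the initial condition $(0,v)$.
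\end{corollary}

\begin{proof}
The map \eqref{eq:SE} is jointly continuous in $(\s,\t)$ and in the signal law, for the weak topology. Hence the set $E_T$ of pairs such that $\s_t\leq\s_*/2$ for all $t\geq T$ is closed. Since $\mathcal M$ is complete, by Baire's theorem it suffices to show that $E_T$ has empty interior.

Suppose that the law of $X$ and $v$ form an interior point. For small $\kappa>0$ and an integer $j\geq1$, let $X_j$ be equal to $jX$ on an independent event of probability $\kappa/j^2$, and to $X$ otherwise. Its law is in $\mathcal M$, at distance at most $(\kappa\EE X^2)^{1/2}$ from that of $X$. As $j\to\infty$, it converges weakly to the law of $X$, while $\EE X_j^2\to(1+\kappa)\EE X^2$.

Passing to the limit, we see that the orbit of \eqref{eq:SE} for $X$, started from $\s_0^2=(1+\kappa)\EE X^2/\d$ and $\t_0=v'/\d$, satisfies $\s_t\leq\s_*/2$ for all $t\geq T$. This holds for all small $\kappa$ and all $v'$ close to $v$. These starting points form a set of positive measure, which contradicts Proposition \ref{prop:failure}.
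\end{proof}

\appendix

\section{Limit theorems for log-concave densities}\label{app:logconcave}

\begin{proof}[Proof of Lemma \ref{lem:LLT}]
Let $\zeta$ be centred, with unit variance and a log-concave density. This density is at most $1$, and $\EE|\zeta|^3\leq C$ \cite[Section 5]{LV}. The density is also unimodal, so the characteristic function $\psi$ of $\zeta$ satisfies $|\psi(k)|\leq2/|k|$.

Let $0<|k|\leq4$, and let $\zeta'$ be an independent copy of $\zeta$. The variable $\zeta-\zeta'$ has variance $2$ and density at most $1$. So with probability at least $1/2$ it lies in $[-4,4]$ and has distance at least $1/50$ from $(2\pi/k)\mathbb Z$. Hence
\[
1-|\psi(k)|^2=\EE\big[1-\cos\big(k(\zeta-\zeta')\big)\big]\geq ck^2 .
\]
The two bounds together give $|\psi(k)|^2\leq(1+ck^2)^{-1}$ for all $k\in\R$, with $c$ absolute.

Let now $\varphi$ be the characteristic function of the sum. For $\Delta_0$ small we have $w_j^2\leq1/6$, and by concavity $\log(1+cw_j^2k^2)\geq6w_j^2\log(1+ck^2/6)$. Thus
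\[
|\varphi(k)|\leq(1+ck^2/6)^{-3}.
\]
In particular $p$ is $C^2$. Esseen's inequality \cite[Chapter V, Lemma 1]{Petrov} gives
\[
|\varphi(k)-e^{-k^2/2}|\leq C\Delta|k|^3e^{-k^2/3}\qquad\text{for }|k|\leq c/\Delta .
\]
Therefore $\int(1+k^2)|\varphi(k)-e^{-k^2/2}|\,dk\leq C\Delta$. By Fourier inversion, $p-\phi$ and its first two derivatives are bounded by $C\Delta$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Laplace}]
Let $V(s):=|s|+Q(s)$. Its minimiser $s_*$ satisfies $\kappa(|h|-1)\leq|s_*|\leq|h|/\kappa$. We use the integration by parts formula $\langle f'\rangle=\b\langle fV'\rangle$. With $f=s-s_*$ it gives $\kappa\b\langle(s-s_*)^2\rangle\leq1$, which proves the upper bounds in (i).

The variable $w=\sqrt\b(s-s_*)$ has density proportional to $e^{-U(w)}$, where
\[
U(w):=\b\big(V(s_*+w/\sqrt\b)-V(s_*)\big)\geq\kappa w^2/2 .
\]
If $|h|\geq2$ and $\b\geq\kappa^{-2}$, then $|s_*|\geq\b^{-1/2}$, so $U(w)\leq w^2/(2\kappa)$ for $|w|\leq1$. The density of $w$ is then bounded by a constant, and hence its variance is bounded from below. This completes (i).

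If $h\to h_0$, then $V(s)-V(0)$ converges locally uniformly to $|s|-h_0s+s^2/(2\t)$. So $s_*$ and $\langle s\rangle$ converge to $\eta(\t h_0;\t)$. If $|h_0|>1$, this limit is not zero and $U(w)\to w^2/(2\t)$. Dominated convergence then gives $\b\Var(s)\to\t$.

If $|h_0|<1$, then $\operatorname{sign}(s)V'(s)\geq c$ for $s\neq0$ and large $N$. Taking $f=s$ and $f=s|s|$, we get $c\b\langle|s|\rangle\leq1$ and $c\b\langle s^2\rangle\leq2\langle|s|\rangle$. Thus $\b\langle s^2\rangle\to0$.
\end{proof}

\section{Proof of Lemma \ref{lem:null}}\label{app:null}

We adapt the classical bounded distortion argument of hyperbolic dynamics (compare \cite{BR}). Norms of $f$ and $g$ are taken on the closed $1$-neighbourhood of $\mathcal Y$. Choose $\l>1$ such that $|f'|>\l^2$ on $\mathcal Y$, and set
\[
C_0:=1+\|f\|_{C^2}+\|g\|_{C^2},\qquad C_1:=\frac{C_0}{\l-1},\qquad C_2:=\frac{C_0(1+C_1)}{\l^2-1}.
\]
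Choose $d\in(0,1]$ such that $C_1d\leq1$ and $|f'|\geq\l^2$ on the closed $d$-neighbourhood $\mathcal Y'$ of $\mathcal Y$.

\emph{Arcs.} An \emph{arc} is the graph $s=\varphi(w)$ of a $C^2$ function on a compact interval, with $|\varphi'|\leq C_1$ and $|\varphi''|\leq C_2$. Widths and distances along an arc are measured in the coordinate $w$. An arc is \emph{good} if each of its points is within distance $d$ of a point of $\mathcal S$ lying on the arc. A good arc is contained in $\mathcal Y'\times(-\infty,s_0+1]$.

Given a good arc, write $\Psi(w,\varphi(w))=(\tilde f(w),\varphi(w)+\tilde g(w))$. Then $\tilde f-f$ and $\tilde g-g$ have $C^2$ norm at most $C\rho$, where $C$ depends only on $C_1$ and $C_2$. We fix $\rho$ so small that, for every good arc,
\begin{equation}\label{eq:arc}
|\tilde f'|\geq\l,\qquad|\tilde f'|,\ |\tilde f''|,\ |\tilde g'|,\ |\tilde g''|\leq C_0 .
\end{equation}
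The image of the arc is the graph of $\varphi_+:=(\varphi+\tilde g)\circ\tilde f^{-1}$, and
\[
|\varphi_+'|\leq\frac{C_1+C_0}\l=C_1,\qquad|\varphi_+''|\leq\frac{C_2+C_0+C_1C_0}{\l^2}=C_2 .
\]
Thus the image of a good arc is an arc.

\emph{Gaps.} Fix an integer $q\geq1$ with $2d\l^q>\operatorname{diam}\mathcal Y'$. We claim that every arc of width $2d$ contains a sub-arc of width $dC_0^{-q}$ disjoint from $\mathcal S$. If not, each of its points is within distance $dC_0^{-q}$ of a point of $\mathcal S$ on the arc. Since $\Psi(\mathcal S)\subset\mathcal S$, it follows from \eqref{eq:arc} that the arc and its first $q$ images are good. But the last of these has width at least $2d\l^q$, so it cannot lie over $\mathcal Y'$.

\emph{Density points.} Take a point of $\mathcal S$, and let $w_t$ be the first coordinate of its $t$-th image. Let $\Gamma_0$ be the horizontal segment of width $2d$ centred at this point. Let $\Gamma_{t+1}$ be the part of $\Psi(\Gamma_t)$ over $[w_{t+1}-d,w_{t+1}+d]$. By induction, each $\Gamma_t$ is a good arc of width $2d$.

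Pulling back $\Gamma_t$ along these arcs, we obtain a segment $J_t\subset\Gamma_0$. It contains our point and has width at most $2d\l^{-t}$. For $k\leq t$, the arc $\Psi^k(J_t)$ has width at most $2d\l^{k-t}$. By \eqref{eq:arc} and the chain rule, the derivative of $\Psi^t:J_t\to\Gamma_t$, in the coordinate $w$, varies on $J_t$ by a factor at most
\[
C_3:=\exp\Big(2dC_0\sum_{k\geq1}\l^{-k}\Big).
\]
So the gap in $\Gamma_t$ pulls back to a part of $J_t$ which has relative length at least $1/(2C_3C_0^q)$ and is disjoint from $\mathcal S$.

This holds for every $t$. Hence no point of $\mathcal S$ is a density point of the horizontal section of $\mathcal S$ through it. By Lebesgue's density theorem, all these sections are null. Since $\mathcal S$ is closed, Fubini's theorem concludes the proof.\qed

\end{document}
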